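# On the Lévy Distance Between the Adjacency Spectra of Random and Deterministic Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hamidouche, Cottatellucci and Avrachenkov (2019) compares the adjacency spectrum of a random geometric graph (RGG) on the $d$-dimensional torus with that of a deterministic geometric graph (DGG) on a grid. It asserts a tail inequality for the Lévy distance between the two eigenvalue distributions, and it asserts that this distance tends to zero in probability. We prove the inequality in a few lines, for radii at most $1/2$, by showing that it is vacuous. The convergence assertion is false, so the full theorem cannot be proved. Suppose that the radius tends to zero and the average degree diverges. For $d=1$, the distance is then at least $1/9-o(1)$ with high probability. For $d\ge2$ and the $\ell_\infty$-metric, it is also bounded away from zero with high probability. We then give a short proof of a corrected statement, valid for every fixed $d$ and every $\ell_p$-metric in the same regime: the distance tends to zero once the eigenvalues are divided by the square root of the average degree.

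## I. Introduction

Networks whose links depend on physical proximity are commonly modeled by the random geometric graph (RGG), which goes back to Gilbert [1] and is treated at length in [2]. Its adjacency eigenvalues enter, for instance, the analysis of epidemics [3]. They have no closed form, so one would like to replace the random nodes by a grid, whose spectrum is given by a Fourier transform.

Fix $d\ge1$ and $p\in[1,\infty]$. Let $\mathcal X_n=\{x_1,\dots,x_n\}$ consist of independent uniform points of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The RGG $G(\mathcal X_n,r_n)$ joins two distinct nodes when their $\ell_p$-distance on the torus is at most $r_n$. Throughout, $0<r_n\le1/2$, so that balls do not wrap onto themselves. Put
$$a_n=\theta^{(d)}nr_n^d,$$
where $\theta^{(d)}$ is the volume of the Euclidean unit ball. The average degree is of order $a_n$ for every $p$. Our asymptotic results assume $a_n\to\infty$, which holds in the connectivity regime $a_n=\Omega(\log n)$.

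Bordenave [4] studied the adjacency spectrum when $a_n$ is constant or of order $n$. Rai [5] compared the random walk matrix of the RGG with that of the deterministic geometric graph (DGG) on a grid, using a bottleneck matching and the Hilbert–Schmidt norm. Hamidouche, Cottatellucci and Avrachenkov [6] applied this method to the adjacency matrix without normalization. Their Theorem 1 states a tail inequality for the Lévy distance between the two spectra, and infers that the distance tends to zero.

Other works point to a difference between the two graphs. Blackwell, Edmondson-Jones and Jordan [7] found a singularity of the RGG spectrum at $-1$, caused by adjacent nodes with the same neighbors. Nyberg, Gross and Bassler [8] showed that on the circle such nodes account for about a third of the Laplacian eigenvalues when the degree is large. See also [9], and the numerical comparison with lattices in [10]. Our one-dimensional counterexample rests on the count in [8]. We know of no earlier disproof of the convergence claimed in [6].

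We set out to simplify the proof of [6, Theorem 1]. **That theorem is false as stated, so we cannot prove it at full strength.** We prove the following instead.

- Its inequality holds for an elementary reason: either the left side is $0$ or the right side is at least $n$ (Theorem 1).
- Its convergence assertion fails for every sequence with $r_n\to0$ and $a_n\to\infty$, both when $d=1$ (Theorem 2) and when $d\ge2$ and $p=\infty$ (Theorem 3).
- For all $d$ and $p$, convergence holds after dividing the eigenvalues by $\sqrt{a_n}$, provided $a_n\to\infty$ (Theorem 4). The proof needs no bottleneck matching theorem and no Chernoff bound.

Section II states these results. Section III evaluates the lower bound at the parameters simulated in [6], and Section IV concludes. The appendices contain the remaining proofs.

## II. Spectral Analysis of RGGs

Let $n=N^d$ with $N\ge2$, and let $\mathcal D_n$ be the grid of spacing $1/N$ in $\mathbb T^d$. The DGG $G(\mathcal D_n,r_n)$ uses the same connection rule as the RGG. Write $\mu_1\le\dots\le\mu_n$ and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of the adjacency matrices $\mathbf A(\mathcal X_n)$ and $\mathbf A(\mathcal D_n)$. Their distribution functions are
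$$v_n(x)=\tfrac1n\#\{i:\mu_i\le x\},\qquad v'_n(x)=\tfrac1n\#\{i:\lambda_i\le x\}.$$
For an interval $J$, we write $v_n(J)$ and $v_n'(J)$ for the fractions of eigenvalues in $J$. The Frobenius norm is $\|\cdot\|_F$. Constants $C_d$, and those implicit in $\asymp$, depend only on $d$.

**Definition 1.** The Lévy distance $L(v,v')$ is the infimum of the $\eta>0$ for which $v(x-\eta)-\eta\le v'(x)\le v(x+\eta)+\eta$ for every real $x$.

Thus $L$ is symmetric and $L\le1$. Applying the definition at both ends of an interval gives
$$v([\alpha,\beta])\le v'([\alpha-\eta,\beta+\eta])+2\eta\qquad\text{for all }\eta>L(v,v').\tag{1}$$

Let $\mathrm M_n$ be the minimum, over bijections from $\mathcal X_n$ to $\mathcal D_n$, of the largest distance between matched points. The inequality of [6, Theorem 1] is (2) below with $M=\mathrm M_n$. It is stated there under the hypothesis $\mathrm M_n=o(r_n)$, which gives $\mathrm M_n\le r_n/4$ for large $n$. Since $\mathrm M_n$ is random, we treat all values in this range at once.

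**Theorem 1.** *Let $d\ge1$, $p\in[1,\infty]$, $r_n\le1/2$, $a\ge1$, $t>0$ and $0\le M\le r_n/4$. Put*
$$c=\Big(1+\frac1{2a_n^{1/d}}\Big)^d,\qquad \varepsilon=\frac{t}{d^{1/p}2^{d+2}a_n}+\frac{2-c}4-\frac{2M}{r_n},\qquad \sigma=\frac t{d^{1/p}2^{d+3}}+\frac{a_n(2-c)}4.$$
*Then*
$$
\begin{aligned}
\mathbb P\{L^3(v_n,v_n')>t\}\le{}&2n\exp\Big(-\frac{a_n\varepsilon^2}3\Big(1-\frac{2M}{r_n}\Big)\Big)+\frac{n\,[\theta^{(d)}(r_n-2M)(a-1)+1]^n}{a^{\sigma}}\\
&+\frac{d^{2/p}2^{2d+6}[\theta^{(d)}+2\theta^{(d)}a_n]}{n^2t^2}.
\end{aligned}\tag{2}
$$
*In fact, the left side is zero if $t\ge1$, and the second term on the right is at least $n$ if $t<1$.*

*Proof.* See Appendix A. ∎

The second assertion of [6, Theorem 1] is
$$\lim_{n\to\infty}\mathbb P\{L^3(v_n,v_n')>t\}=0\qquad\text{for every }t>0.\tag{3}$$
It is claimed for all $p$, with $a_n=\Omega(\sqrt n\log^\epsilon n)$, $\epsilon>0$, when $d=1$, and with $a_n=\Omega(\log^2n)$ when $d\ge2$. Theorem 1 shows that (3) does not follow from (2). To show that (3) is false, we find intervals on which the two spectra have different masses.

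Our first lemma reduces this to a question about expectations. The interlacing argument is standard; see [11].

**Lemma 1.** *For every deterministic interval $J$, possibly a single point, $\operatorname{Var}v_n(J)\le2/n$.*

*Proof.* By Cauchy interlacing, deleting a node changes the number of eigenvalues in $J$ by at most one. Moving a node therefore changes $v_n(J)$ by at most $2/n$. By the Efron–Stein inequality [12], a function of $n$ independent variables that changes by at most $\Delta$ when one variable changes has variance at most $n\Delta^2/2$. ∎

The next lemma collects what we need about the grid. When $d=1$, all the $\ell_p$-metrics coincide.

**Lemma 2.** *Let $p=\infty$, $r_n<1/2$, $K=2\lfloor Nr_n\rfloor+1$ and $\eta>0$.*

*(a) If $d=1$, then $v'_n([-1-\eta,-1+\eta])\le\eta+\gcd(K,n)/n$.*

*(b) For every $d$, with $T=1+\eta^{-d}$, we have $v'_n([-T,T])\ge1-d(\eta+1/N)$.*

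*Proof.* See Appendix B. ∎

On the circle, the RGG has a large atom at $-1$. The count behind this is [8, Eq. (2)], which we rederive.

**Lemma 3.** *If $d=1$ and $r_n\le1/3$, then*
$$\mathbb E\,v_n(\{-1\})\ge\frac{1-(1-3r_n)^{n-1}}3-\frac1n.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $d=1$, $r_n\le1/3$ and $K=2\lfloor nr_n\rfloor+1$. Then*
$$\mathbb E\,L(v_n,v'_n)\ge\frac{1-(1-3r_n)^{n-1}}9-\frac{1+\gcd(K,n)}{3n}.\tag{4}$$
*If $r_n\to0$ and $a_n\to\infty$, then $\mathbb P\{L^3(v_n,v_n')>t\}\to1$ for every $0<t<9^{-3}$.*

*Proof.* Apply (1) with $\alpha=\beta=-1$, use Lemma 2(a), and let $\eta$ decrease to $L(v_n,v_n')$. This gives
$$v_n(\{-1\})\le3L(v_n,v'_n)+\gcd(K,n)/n.$$
Taking expectations and using Lemma 3 proves (4). In the stated limit, $\gcd(K,n)/n\le2r_n+1/n\to0$ and $(1-3r_n)^{n-1}\to0$. By Lemma 1, $v_n(\{-1\})-\mathbb E\,v_n(\{-1\})\to0$ in probability, and the second claim follows. ∎

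In higher dimensions we use a different obstruction. Lemma 2(b) keeps nearly all grid eigenvalues in a bounded interval, whereas a positive fraction of the RGG eigenvalues leave every bounded interval.

**Lemma 4.** *Let $d\ge2$, $p=\infty$, $r_n\to0$ and $a_n\to\infty$. There is $\gamma>0$, depending only on $d$, such that for every fixed $T>0$,*
$$\limsup_{n\to\infty}\mathbb E\,v_n([-T,T])\le1-\gamma.$$

*Proof.* See Appendix D. ∎

The proof truncates the Fourier expansion of the connection kernel and uses the near-orthonormality of the sampled characters. This device comes from the spectral theory of kernel matrices, in particular Koltchinskii and Giné [13].

**Theorem 3.** *Let $d\ge2$, $p=\infty$, $r_n\to0$ and $a_n\to\infty$. There is $t_d>0$, depending only on $d$, such that $\mathbb P\{L^3(v_n,v_n')>t_d\}\to1$.*

*Proof.* Take $T$ from Lemma 2(b) with $\eta=\gamma/(4d)$. Since $L\le1$, inequality (1) with the two distributions exchanged gives
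$$2L(v_n,v'_n)\ge v'_n([-T,T])-v_n([-T-2,T+2]).$$
The first term is at least $1-\gamma/4-d/N$. By Lemmas 1 and 4, the second is at most $1-7\gamma/8$ with probability tending to one. Hence $\mathbb P\{L(v_n,v_n')>\gamma/4\}\to1$. ∎

These counterexamples include sequences that meet every hypothesis of [6]. Almost surely, the matching distance satisfies the following bounds.

- For $d=1$, $\mathrm M_n=O(\sqrt{\log n/n})$, by matching in order and applying the Dvoretzky–Kiefer–Wolfowitz inequality.
- For $d=2$, $\mathrm M_n=O(n^{-1/2}\log^{3/4}n)$ [14].
- For $d\ge3$, $\mathrm M_n=O((\log n/n)^{1/d})$ [15].

Take $r_n=\log n/\sqrt n$ for $d=1$, and $r_n=(\log^2n/n)^{1/d}$ with $p=\infty$ for $d\ge2$. Then $\mathrm M_n=o(r_n)$ and $a_n$ has the required growth, yet (3) fails.

We now turn to a comparison that does hold.

**Theorem 4.** *Let $d\ge1$, $p\in[1,\infty]$ and $1/N\le r_n\le1/2$. Then*
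$$\mathbb E\,\frac1n\sum_{i=1}^n(\mu_i-\lambda_i)^2\le C_d\,a_n^{1-\frac1{d+2}}.\tag{5}$$
*Let $\tilde v_n$ and $\tilde v'_n$ be the eigenvalue distribution functions of $\mathbf A(\mathcal X_n)/\sqrt{a_n}$ and $\mathbf A(\mathcal D_n)/\sqrt{a_n}$. For every $t>0$,*
$$\mathbb P\{L^3(\tilde v_n,\tilde v'_n)>t\}\le\frac{C_d}{t\,a_n^{1/(d+2)}}.\tag{6}$$
*In particular, $L(\tilde v_n,\tilde v_n')\to0$ in probability if $a_n\to\infty$.*

*Proof.* See Appendix E. ∎

As in [5] and [6], we match nodes to grid points and bound a Frobenius norm. The simplification is to allow a small fraction of the nodes to be matched arbitrarily far away. It then suffices to count points in boxes, which is a one-scale version of a familiar idea in optimal matching [16].

The normalization makes (6) a weaker conclusion than (3). For example, when $p=\infty$, $r_n<1/2$ and $a_n\to\infty$, Lemma 2(b) and (6) show that both normalized distributions tend to the point mass at zero. Estimate (5) says more. The mean square $\frac1n\sum_i\lambda_i^2$ equals the degree of the DGG and so has order $a_n$. Thus (5) bounds the relative mean square error of the grid approximation by $C_da_n^{-1/(d+2)}$.

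## III. Numerical Results

The simulation in [6] uses $d=1$, $n=2000$ and $r_n=\log n/\sqrt n$. We evaluate our bounds at these parameters, without further simulation. With the natural logarithm, $r_n\approx0.16996$, so $K=679$ and $\gcd(K,n)=1$.

By Lemma 3, the expected multiplicity of $-1$ in the RGG exceeds $665$. By (7) below, $-1$ is not an eigenvalue of the DGG. Inequality (4) gives
$$\mathbb E\,L(v_n,v'_n)\ge\frac{1-2^{-1999}}9-\frac1{3000}>0.11.$$
The discrepancy we detect lies in a short interval around $-1$, while the grid spectrum extends to $678$. It is therefore easy to miss in a plot of the whole distribution function.

## IV. Conclusion

The inequality in [6, Theorem 1] has a proof of a few lines, but it carries no information about the spectra. The convergence inferred from it fails whenever $r_n\to0$ and $a_n\to\infty$, on the circle and, for the $\ell_\infty$-metric, in every dimension. For all $d$ and $p$, the grid does approximate the RGG eigenvalues in relative mean square as $a_n\to\infty$. We have not decided whether (3) holds when $d\ge2$ and $p<\infty$.

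## Appendix A: Proof of Theorem 1

All three terms on the right of (2) are nonnegative. Since $L\le1$, the left side vanishes for $t\ge1$.

Let $t<1$. From $a_nc=(a_n^{1/d}+\frac12)^d\ge a_n+2^{-d}$ we get
$$\sigma\le2^{-d-3}+\tfrac14(a_n-2^{-d})\le a_n/4.$$
Put $q=\min\{1,\theta^{(d)}(r_n-2M)\}$. Since $r_n\le1/2$, we have $a_n/n=\theta^{(d)}r_n^d\le\min\{1,\theta^{(d)}r_n\}\le2q$. Bernoulli's inequality gives $1+q(a-1)\ge a^q$. The second term of (2) is therefore at least
$$na^{nq-\sigma}\ge na^{a_n/4}\ge n.\qquad∎$$

## Appendix B: Proof of Lemma 2

The matrix $\mathbf A(\mathcal D_n)+\mathbf I$ is the $d$-fold Kronecker power of the $N\times N$ circulant with ones at the $K\le N$ offsets $|h|\le\lfloor Nr_n\rfloor$. Summing a geometric series gives its eigenvalues, also recorded in [6]:
$$\prod_{l=1}^d\frac{\sin(\pi Km_l/N)}{\sin(\pi m_l/N)},\qquad m\in\{0,\dots,N-1\}^d.\tag{7}$$
A factor with $m_l=0$ is read as $K$.

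Since $|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)$, every integer $q\ge1$ satisfies
$$\tfrac1q\,\#\{j\bmod q:\ |\sin(\pi j/q)|\le\eta\}\le\eta+1/q.\tag{8}$$

(a) If (7) has modulus at most $\eta$, then $|\sin(\pi Km/n)|\le\eta$. As $m$ varies, $Km/n$ modulo $1$ takes each value $j/q$ equally often, where $q=n/\gcd(K,n)$. Now apply (8).

(b) If $|\sin(\pi m_l/N)|>\eta$ for every $l$, then (7) has modulus at most $\eta^{-d}$. By (8) and a union bound, this condition fails for a fraction at most $d(\eta+1/N)$ of the indices $m$. ∎

## Appendix C: Proof of Lemma 3

Write $r=r_n$. Call an ordered pair $(i,j)$ a *twin pair* if $x_j=x_i+y$ with $0<y\le r$, and no other node lies in the three arcs
$$x_i+(0,y),\qquad x_i+[-r,y-r),\qquad x_i+(r,r+y].$$
Their union has length at most $3y\le1$. So the number $Y$ of twin pairs satisfies
$$\mathbb EY\ge n(n-1)\int_0^r(1-3y)^{n-2}\,dy=\frac n3\big(1-(1-3r)^{n-1}\big).$$

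The nodes of a twin pair are adjacent, and the last two arcs cover the symmetric difference of their balls of radius $r$. Columns $i$ and $j$ of $\mathbf A(\mathcal X_n)+\mathbf I$ therefore coincide. Thus the difference of coordinate vectors $\mathbf e_i-\mathbf e_j$ is an eigenvector of $\mathbf A(\mathcal X_n)$ with eigenvalue $-1$.

The nodes are almost surely distinct, and the first arc forces $x_j$ to be the successor of $x_i$ on the circle. Any $n-1$ of the $n$ vectors $\mathbf e_i-\mathbf e_{\mathrm{succ}(i)}$ are linearly independent. Hence $-1$ has multiplicity at least $Y-1$. ∎

## Appendix D: Proof of Lemma 4

We find a subspace, of expected dimension proportional to $n$, that $\mathbf A(\mathcal X_n)$ stretches by a diverging factor. Let $n$ be large enough that $\rho=2r_n\le1/2$.

*Step 1: Fourier coefficients.* Let $f$ be the indicator of $\{x\in\mathbb T^d:\|x\|_\infty\le r_n\}$, and put $e_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x}$ for $\xi\in\mathbb Z^d$. Then
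$$\hat f(\xi)=\rho^d\prod_{l=1}^d\operatorname{sinc}(\rho\xi_l),\qquad\operatorname{sinc}z=\frac{\sin\pi z}{\pi z}.$$
Define $S(u)=\{\xi:|\hat f(\xi)|\ge\rho^d/u\}$. For each integer $j\ge1$:

- at most $3/\rho$ integers $z$ satisfy $j-1\le\rho|z|<j$, and each has $|\operatorname{sinc}(\rho z)|\le1/j$;
- at least $1/(2\rho)$ integers $z$ satisfy $j-\frac34\le\rho|z|\le j-\frac14$, and each has $|\operatorname{sinc}(\rho z)|\ge1/(5j)$.

Let $H_d(u)$ count the $d$-tuples of positive integers with product at most $u$. The two facts give
$$(2\rho)^{-d}H_d(u/5^d)\le|S(u)|\le(3/\rho)^dH_d(u).$$
Induction on $d$, using $H_d(u)=\sum_{j\le u}H_{d-1}(u/j)$, gives the classical estimate $H_d(u)\asymp u\log^{d-1}u$ for $u\ge2$. Therefore
$$|S(u)|\asymp\rho^{-d}u\log^{d-1}u\qquad(u\ge2\cdot5^d).\tag{9}$$

Let $\kappa>0$ be a small constant, to be chosen depending only on $d$. Define $u>1$ by $u\log^{d-1}u=\kappa n\rho^d$. Since $a_n\to\infty$, we have $u\to\infty$. Put $S=S(u)$, $s=|S|$ and $\tau=\rho^d/u$. For large $n$,
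$$s\asymp\kappa n,\qquad n\tau=\kappa^{-1}\log^{d-1}u\to\infty.\tag{10}$$
The divergence is where $d\ge2$ is used.

Let $g=f-\sum_{\xi\in S}\hat f(\xi)e_\xi$. By (9), $|S(2^ku)|\le C_d2^k(k+1)^{d-1}s$. Apply Parseval's identity and split the sum over the sets $S(2^ku)\setminus S(2^{k-1}u)$ to get
$$\|g\|_2^2\le\sum_{k\ge1}4^{1-k}\tau^2|S(2^ku)|\le C_d\,s\tau^2.\tag{11}$$

*Step 2: Sampling.* Put $m=\lfloor n/2\rfloor$ and $y_j=x_{m+j}$. The matrix $B=(f(x_i-y_j))_{i,j\le m}$ is an off-diagonal block of $\mathbf A(\mathcal X_n)$. For $i,j\le m$ and $\xi\in S$, define
$$U_{i\xi}=\frac{e_\xi(x_i)}{\sqrt m},\qquad V_{j\xi}=\frac{e_\xi(y_j)}{\sqrt m},\qquad G_{ij}=g(x_i-y_j).$$
Let $D=\operatorname{diag}(\hat f(\xi)/\tau)_{\xi\in S}$, whose diagonal entries have modulus at least $1$. Then $B=m\tau\,UDV^*+G$. With $P=U^*U$, $Q=V^*V$ and $F=U^*GV/(m\tau)$, this gives
$$U^*BV=m\tau\,(PDQ+F).\tag{12}$$

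The diagonal entries of $P$ and $Q$ equal $1$, and their other entries have mean square $1/m$. Also,
$$(U^*GV)_{\xi\zeta}=\frac1m\sum_{i,j\le m}\overline{e_\xi(x_i)}\,g(x_i-y_j)\,e_\zeta(y_j).$$
Because $\hat g$ vanishes on $S$, each summand integrates to zero in $x_i$ alone and in $y_j$ alone. The $m^2$ summands are thus orthogonal, and the entry has mean square $\|g\|_2^2$.

Set $Z=\|P-I\|_F^2+\|Q-I\|_F^2+\|F\|_F^2$. By (10) and (11), a sufficiently small choice of $\kappa$ gives, for large $n$,
$$\mathbb EZ\le\frac{2s^2}m+\frac{C_ds^3}{m^2}\le\frac s{128}.\tag{13}$$

*Step 3: The subspace.* Let $W_P$ and $W_Q$ be the spans of the eigenvectors of $P$ and $Q$, respectively, with eigenvalues in $[\frac12,\frac32]$. Let $W_F$ be the span of the eigenvectors of $F^*F$ with eigenvalues at most $\frac1{64}$. Their codimensions in $\mathbb C^S$ are at most $4\|P-I\|_F^2$, $4\|Q-I\|_F^2$ and $64\|F\|_F^2$. Taking a linear preimage does not increase codimension, so
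$$W=\{w\in W_Q\cap W_F:\ DQw\in W_P,\ \ U^*BVw\in W_P\}$$
has dimension at least $s-64Z$.

Take $w\in W$ and put $z=U^*BVw$. By (12),
$$\|z\|\ge m\tau\big(\tfrac14-\tfrac18\big)\|w\|.$$
Since $z\in W_P$, we also have
$$\|z\|^2=\langle Uz,BVw\rangle\le\sqrt{3/2}\,\|z\|\,\|BVw\|.$$
Finally, $\frac12\|w\|^2\le\|Vw\|^2\le\frac32\|w\|^2$, because $w\in W_Q$. Hence $V$ is injective on $W$, and
$$\|BVw\|\ge\frac{m\tau}{12}\|Vw\|.$$

Place the vectors $Vw$ in coordinates $m+1,\dots,2m$ and extend them by zeros. The min–max principle for $\mathbf A(\mathcal X_n)^2$ shows that at least $s-64Z$ eigenvalues satisfy $|\mu_i|\ge m\tau/12$. By (10) and (13), their expected number is at least $s/2\ge\gamma n$, where $\gamma>0$ depends only on $d$. Since $m\tau\to\infty$, the lemma follows. ∎

## Appendix E: Proof of Theorem 4

Measure distances in units of the grid spacing. The radius becomes $R=Nr_n\in[1,N/2]$, and $a_n=\theta^{(d)}R^d$. Let $\omega\le2^d$ be the volume of the unit $\ell_p$-ball. Let $\mathcal N(\varrho)$ count the grid points within distance $\varrho$ of a given grid point, itself included, with $\mathcal N(\varrho)=0$ for $\varrho<0$. The unit cells centered at the grid points have diameter at most $d$, so comparing volumes gives
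$$\omega(\varrho-d)_+^d\le\mathcal N(\varrho)\le\omega(R+d)^d\qquad(\varrho\le R).\tag{14}$$

Put $h=\lceil R^{2/(d+2)}\rceil\le N$. Partition the torus into boxes made of whole cells, with all side lengths between $h$ and $2h$. Inside each box, match as many random nodes as possible to grid points. Call the remaining grid points *bad*, and match them arbitrarily to the remaining nodes.

A box with $k\ge h^d$ grid points receives a $\mathrm{Bin}(n,k/n)$ number of random nodes, which has mean $k$ and variance at most $k$. Its expected number of bad points is thus at most $\sqrt k\le kh^{-d/2}$. The total number $b$ of bad points satisfies $\mathbb Eb\le nh^{-d/2}$.

Index both adjacency matrices by this matching, and call them $A$ (random) and $A'$ (grid). A point that is not bad lies within $2dh$ of its partner. So a grid edge that is missing from the RGG either has a bad endpoint or is longer than $R-4dh$. The number $X$ of ordered pairs with $A'_{ij}=1$ and $A_{ij}=0$ therefore satisfies
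$$X\le2b\,\mathcal N(R)+n\big(\mathcal N(R)-\mathcal N(R-4dh)\big).$$
Both matrices have entries in $\{0,1\}$, so
$$\|A-A'\|_F^2=\sum_{i,j}A_{ij}-\sum_{i,j}A'_{ij}+2X.$$
Here $\mathbb E\sum_{i,j}A_{ij}\le n\omega R^d$ and $\sum_{i,j}A'_{ij}=n(\mathcal N(R)-1)$. Using (14) and the choice of $h$, we obtain
$$\frac1n\,\mathbb E\|A-A'\|_F^2\le C_d\big(R^{d-1}h+R^dh^{-d/2}\big)\asymp R^{d-\frac d{d+2}}\asymp a_n^{1-\frac1{d+2}}.$$
The Hoffman–Wielandt inequality [17] states that the increasingly ordered eigenvalues of two real symmetric matrices satisfy $\sum_i(\mu_i-\lambda_i)^2\le\|A-A'\|_F^2$. This proves (5).

The passage to the Lévy distance is the standard one [18]. Put $\Delta=\frac1{na_n}\sum_i(\mu_i-\lambda_i)^2$. If $\eta^3>\Delta$, then at most $\eta n$ indices have $|\mu_i-\lambda_i|>\eta\sqrt{a_n}$, so $L(\tilde v_n,\tilde v'_n)\le\eta$. Hence $L^3(\tilde v_n,\tilde v_n')\le\Delta$, and (6) follows from (5) by Markov's inequality. ∎
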